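\documentclass[preprint,12pt]{elsarticle}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\argmax}{\operatornamewithlimits{argmax}}
\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dv}{\operatorname{div}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\begin{document}
\begin{frontmatter}
\title{Risk-averse admissibility, the shape of the mode, and Stein's paradox
without the number three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Brand derived the Wallace-Freeman estimator from the requirement that an
estimate be, with maximal posterior probability, essentially correct. We ask
whether another estimator can be essentially correct more often, whatever the
true parameter. For log-concave location problems under the Jeffreys prior, we
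show that this happens exactly when a divergence inequality has a bounded
solution, and we give an integral test for this in terms of the volume of the
likelihood's peak.

The resulting form of Stein's paradox has no universal critical dimension. For
one observation with independent errors of densities proportional to
$\exp(-|z|^{q_i})$, $q_i\ge1$, the estimator is inadmissible if and only if
$\sum_i(1-1/q_i)>1$. The paradox can begin in any dimension, or in none. For
Gaussian errors and a broad class of priors, the criterion coincides with
Brown's criterion for quadratic loss.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Suppose that a parameter $\theta\in\R^M$ is to be estimated from an observation
with likelihood $f(x|\theta)$, and that an estimate is of value only if it is
essentially the true parameter. Brand \cite{Brand} formalised this as
\emph{risk-averse estimation}, a limit of Bayes estimation in which the
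tolerance for error shrinks to zero. Under his axioms, the limit for a prior
density $\pi$ is the Wallace-Freeman estimator (WF) \cite{WF},
\[
\hat\theta_{\text{WF}}(x)\defeq\argmax_\theta
\frac{\pi(\theta)f(x|\theta)}{\sqrt{|I_\theta|}},
\]
with $I_\theta$ the Fisher information matrix.

The same limit can be used to score any estimator at any true parameter. This
raises the question of whether WF is admissible \emph{by its own standard}: can
a competitor hit the truth more often, everywhere? We know of no earlier
treatment of this. Frequentist work on WF, such as \cite{MS}, concerns
consistency, asymptotic normality and bias.

For sufficiently light-tailed priors the answer is no. The interesting case is
that of an improper prior, and above all the Jeffreys prior, under which WF is
maximum likelihood. Here one expects Stein's paradox \cite{Stein56}. For a fixed
invariant loss, the best equivariant estimator of a location is, under general
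conditions, admissible for $M\le2$ and inadmissible for $M\ge3$, whatever the
error distribution \cite{Brown66,BF}. The same dividing line appears in the
problem closest to ours, that of confidence balls of a fixed radius
\cite{Joshi67,Joshi71,HC}. Brown \cite{Brown71} explained it by the recurrence
of Brownian motion. (See \cite{Roshka} for recent work on his criterion, and
\cite{TM} for a counterpart in predictive density estimation.) Other critical
dimensions are known to arise when the loss is weighted by a function of the
parameter \cite{Berger,Brown80}.

In risk-averse estimation there is no such freedom, because the choice of loss
disappears in the limit. Nevertheless, we show that the dividing line moves. If
the $M$ coordinates of the error are independent, with densities proportional
to $\exp(-|z|^{q_i})$, then WF is inadmissible exactly when
\begin{equation}\label{Eq:intro}
\sum_{i=1}^M\left(1-\frac1{q_i}\right)>1.
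\end{equation}
A Gaussian coordinate contributes one half, which accounts for the classical
three. With $q_i=4$ the paradox begins in dimension $2$, with $q_i=1.01$ it
begins in dimension $102$, and with Laplace errors it never begins.

Behind this is a necessary and sufficient condition. If the error has a positive
log-concave density proportional to $e^{-\Psi}$, with $\min\Psi=\Psi(0)=0$, then
WF is inadmissible if and only if some bounded smooth vector field $\xi$
satisfies
\[
\dv\xi>\Psi(\xi)
\]
everywhere. The flow of $\xi$ then supplies a better estimator. For quadratic
$\Psi$ this has the form of Stein's sufficient condition for improvement under
quadratic loss \cite{Stein81}. In our setting it is also necessary, against all
randomised competitors.

We prove this in Theorem~\ref{T:main}, which also allows an ancillary statistic,
and convert it in Theorem~\ref{T:volume} into a test on the volumes of the
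sublevel sets of $\Psi$. One consequence is that for every sample size there are
real-analytic log-concave errors for which WF is inadmissible in the plane.
Another is that the median of a Laplace sample is admissible in every dimension
if the sample size is odd, and in none if it is even. The last section treats
Gaussian errors under other priors.

\section{Background}

\subsection{Risk-averse estimation}

The parameter space is $\R^M$, and $\mathrm{d}x$ denotes a $\sigma$-finite
measure on the observation space $X$. We assume that $f(x|\theta)$ is measurable
in $x$ and continuous in $\theta$, and that its supremum over any compact set of
parameters is integrable in $x$. An \emph{estimator} is a Markov kernel
$\delta(\mathrm{d}\theta|x)$, so randomisation is permitted.

Following \cite{Brand}, an \emph{attenuation function} is a continuously
differentiable, nonincreasing $A:[0,\infty)\to[0,1]$ of bounded support with
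$A(0)=1$. Given a loss function $L$, the expected gain of $\delta$ at $\theta$
is
\[
G_k(\theta,\delta)\defeq\iint A(kL(\theta,\theta'))\,
\delta(\mathrm{d}\theta'|x)f(x|\theta)\dd x.
\]
The risk-averse estimator is the limit, as $k\to\infty$, of the Bayes estimators
for these gains.

Suppose that $I_\theta$ is finite, continuous and positive definite. We call a
measurable loss \emph{regular} if there is a $\gamma>0$ such that, uniformly for
$\theta$ in any compact set,
\[
L(\theta,\theta+u)=\tfrac\gamma2u^TI_\theta u+o(|u|^2)
\]
and $L(\theta,\theta+u)$ is bounded away from zero for $u$ outside any
neighbourhood of $0$. The expansion is what \cite{Brand} derives from the
axioms, and the second condition corresponds to discriminativity there. Squared
Hellinger distance is regular in every location family with finite Fisher
information, which includes all our examples.

\subsection{Notation}

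We write $C_c^+$ for the nonnegative continuous functions of compact support on
$\R^M$, and $\Psi^*(p)=\sup_z(p\cdot z-\Psi(z))$ for the convex conjugate. The
relation $\asymp$ means that a ratio is bounded above and away from zero.
Integrals with no stated measure are Lebesgue integrals, and densities are
identified with the measures they define.

\section{Risk-averse admissibility}

\begin{defi}
The \emph{hit measure} of an estimator $\delta$ is the locally finite measure
\[
m_\delta(U)\defeq\int_X\int_Uf(x|\theta)\,\delta(\mathrm{d}\theta|x)\dd x.
\]
We say that $\delta'$ \emph{dominates} $\delta$ if $m_{\delta'}\ge m_\delta$ and
$m_{\delta'}\ne m_\delta$. An estimator that is not dominated is
\emph{admissible}.
\end{defi}

Neither $L$ nor $A$ appears in this definition. The next theorem shows that it
is nonetheless the comparison that they induce. For continuous $w\ge0$, put
\[
S(w)\defeq\int_X\sup_\theta w(\theta)f(x|\theta)\dd x.
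\]

\begin{thm}\label{T:limit}
Let $L$ be regular and let $c=(2/\gamma)^{M/2}\int A(|u|^2)\dd u$. For every
estimator $\delta$ and every $\pi\in C_c^+$,
\[
\lim_{k\to\infty}k^{M/2}\int\pi(\theta)G_k(\theta,\delta)\dd\theta
=c\int\frac{\pi(\theta)}{\sqrt{|I_\theta|}}\,m_\delta(\mathrm{d}\theta).
\]
If, instead, $\pi$ is a positive continuous prior with
$S(\pi/\sqrt{|I|})<\infty$, then every measurable version of its WF estimator is
admissible.
\end{thm}

\begin{proof}
Fix $x$ and $\theta'$, and substitute $\theta=\theta'+u/\sqrt k$ in
\[
k^{M/2}\int\pi(\theta)f(x|\theta)A(kL(\theta,\theta'))\dd\theta.
\]
By regularity, for large $k$ the integrand vanishes outside a bounded set of
$u$ that is independent of $k$, $x$ and $\theta'$. The expression therefore
tends to $c\,\pi(\theta')f(x|\theta')/\sqrt{|I_{\theta'}|}$, and is at most a
constant times the supremum of $f(x|\cdot)$ over the support of $\pi$. Dominated
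convergence gives the first claim.

For the second, let $w=\pi/\sqrt{|I|}$. Every estimator has
$\int w\dd m_\delta\le S(w)$, and WF attains equality. As $w$ is positive and
$S(w)$ is finite, a dominating estimator would exceed this bound.
\end{proof}

Thus, domination means being at least as good in the risk-averse limit under
every prior in $C_c^+$, and better under one. By Fatou's lemma, if WF is
admissible with hit density $m$, no estimator has
$\liminf_kk^{M/2}G_k(\theta,\delta)\ge c\,m(\theta)/\sqrt{|I_\theta|}$
everywhere, with strict inequality on a set of positive measure.

If $X=\R^M$ and the estimate is $T^{-1}(x)$ for a diffeomorphism $T$, the hit
measure has density
\begin{equation}\label{Eq:density}
f(T\theta|\theta)\,|\det DT(\theta)|.
\end{equation}
This is the sampling density of the estimate, evaluated at the truth. For
continuous $f$, the substitution $\theta'=\theta+u/\sqrt k$ shows that
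$k^{M/2}G_k$ tends to $c/\sqrt{|I_\theta|}$ times \eqref{Eq:density} at every
$\theta$.

We will construct some dominating estimators by duality. The argument is of a
standard type (cf.\ \cite{Strassen}).

\begin{lemma}\label{L:dual}
If a locally finite measure $\nu$ satisfies $\int w\dd\nu\le S(w)$ for all
$w\in C_c^+$, then $m_\delta\ge\nu$ for some estimator $\delta$.
\end{lemma}

\begin{proof}
On $L^1(X;C_0(\R^M))$, the functional $P(g)=\int\sup_\theta g(x,\theta)\dd x$ is
sublinear. For compactly supported continuous $w$ of any sign,
$\int w\dd\nu\le S(w_+)=P(wf)$. So $wf\mapsto\int w\dd\nu$ is a well-defined
linear functional on a subspace, and by the Hahn-Banach theorem it has an
extension bounded above by $P$. The extension is positive and has norm at most
$1$. The dual of $L^1(X;C_0(\R^M))$ consists of the essentially bounded,
weak$^*$-measurable families of measures, so the extension is integration
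against a kernel of sub-probability measures. The hit measure of this kernel is
$\nu$. Placing the missing mass anywhere completes it to an estimator.
\end{proof}

\section{The location case}

\subsection{Log-concave location problems}

A \emph{profile} is a convex function $\Psi:\R^M\to[0,\infty)$ with $\Psi(0)=0$
that tends to infinity at infinity. Any positive log-concave density with a mode
at the origin is proportional to $e^{-\Psi}$ for a profile $\Psi$.

To accommodate samples, we let the observation be a pair $(x,a)$, where
$x\in\R^M$ is a maximum likelihood estimate and $a$ is ancillary.

\begin{defi}
In a \emph{log-concave location problem}, the likelihood relative to
$\mathrm{d}x\,\alpha(\mathrm{d}a)$ is a constant multiple of
$e^{-\Psi_a(x-\theta)}$. Here $\alpha$ is a probability measure, and the
$\Psi_a$ are profiles, measurable in $a$, such that for some constants $b,B>0$,
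\begin{equation}\label{Eq:uniform}
\Psi_a(z)\ge2b|z|-B\qquad\text{for all $a$ and $z$}.
\end{equation}
The problem's \emph{effective profile} is $\bar\Psi\defeq H^*$, where
$H(p)\defeq\int\Psi_a^*(p)\,\alpha(\mathrm{d}a)$.
\end{defi}

With no ancillary, \eqref{Eq:uniform} is automatic and $\bar\Psi=\Psi$. In
general, $H\ge H(0)=0$, $H(p)\le B$ for $|p|\le2b$, and $H$ is superlinear by
Fatou's lemma, so $\bar\Psi$ is a profile.

The Jeffreys prior of a location problem is flat, so throughout this section WF
is the estimate $x$. We drop the constant factor in the likelihood, which makes
the hit measure of WF equal to Lebesgue measure.

\begin{defi}
A profile $\Psi$ is \emph{transient} if there is a bounded smooth field
$\xi:\R^M\to\R^M$ whose \emph{surplus}, $\sigma\defeq\dv\xi-\Psi(\xi)$, is
nonnegative and not identically zero.
\end{defi}

The name comes from the characterisation of transience by flows of finite
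energy, a nonlinear version of which is given in \cite{GT}.

For such a field, and for any Lipschitz $w\ge0$ that decays exponentially
together with its gradient,
\begin{equation}\label{Eq:parts}
\int w\sigma=\int\bigl(-\nabla w\cdot\xi-w\Psi(\xi)\bigr).
\end{equation}
This is integration by parts with an expanding cut-off, using $\dv\xi\ge0$ for
monotone convergence. By Jensen's inequality, convolving $\xi$ with a Gaussian
density yields a field with bounded derivatives whose surplus is positive
everywhere. Multiplying by $\epsilon\in(0,1]$ preserves this, because
$\Psi(\epsilon z)\le\epsilon\Psi(z)$. In particular, transience depends only on
the behaviour of $\Psi$ near $0$.

\subsection{The main theorem}

\begin{thm}\label{T:main}
In a log-concave location problem, WF is inadmissible if and only if the
effective profile is transient.

If WF is inadmissible and there is no ancillary, it is dominated by a
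non-randomised estimator that is a smooth diffeomorphism of $\R^M$ and has a
strictly larger hit density at every $\theta$.
\end{thm}

The proof uses three lemmas. The first turns fields into estimators and the
second turns estimators into fields. In both, $\Psi$ is a profile and $\varrho$
is a positive $C^1$ weight. Until Section~\ref{S:prior}, only $\varrho=1$ is
needed.

\begin{lemma}\label{L:flow}
Let $\xi$ be a bounded $C^1$ field with flow $T_s$. Put
$\sigma=\dv(\varrho\xi)/\varrho-\Psi(\xi)$ and
$E_s(\theta)=\int_0^s\Psi(\xi(T_r\theta))\dd r$. For $0\le s\le1$, we have
$\Psi(T_s\theta-\theta)\le E_s(\theta)$ and
\[
\varrho(T_s\theta)\det DT_s(\theta)\,e^{-E_s(\theta)}
=\varrho(\theta)\exp\int_0^s\sigma(T_r\theta)\dd r.
\]
\end{lemma}

\begin{proof}
As $\xi$ is bounded, the $T_s$ are diffeomorphisms of $\R^M$. We have
$T_s\theta-\theta=\int_0^s\xi(T_r\theta)\dd r$, so the first claim is Jensen's
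inequality, with the remaining weight $1-s$ placed at $0$. The second is
Liouville's formula.
\end{proof}

Fix a smooth probability density $\kappa$ supported in the unit ball.

\begin{lemma}\label{L:flux}
Suppose that for all $y$,
\[
\int\varrho(x)F_y(x)\dd x\le C_0\varrho(y),\qquad\text{where }
F_y(x)\defeq\sup_{|y'-y|\le1}e^{-\Psi(x-y')}.
\]
Let $\delta$ be a Markov kernel, let
$m(\mathrm{d}\theta)=\int\varrho(x)e^{-\Psi(x-\theta)}\delta(\mathrm{d}\theta|x)\dd x$,
and let $C_1=C_0\max\kappa$. There is a $C^1$ field $\xi$ with $|\xi|\le2$ and
\[
\dv(\varrho\xi)\ge\varrho\Psi(\xi)+\kappa*(m-\varrho)/C_1.
\]
If $\varrho=1$, then $\xi$ is smooth, with bounds on its derivatives that depend
only on $\kappa$.
\end{lemma}

\begin{proof}
We spread each pair $(\theta,x)$ along the segment joining them, as in dynamic
optimal transport \cite{BB}, but with a mass that varies along the way. For
$0\le s\le1$, put
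\[
z=x-\theta,\qquad y_s=\theta+sz,\qquad\omega_s=e^{-(1-s)\Psi(z)}.
\]
Let $\mathcal R$, $\mathcal J$ and $\mathcal E$ be the images under
$(x,\theta,s)\mapsto y_s$ of the measure
$\varrho(x)\dd x\,\delta(\mathrm{d}\theta|x)\dd s$, weighted respectively by
$\omega_s$, by $z\omega_s$ and by $\Psi(z)\omega_s$.

Since $x-y_s=(1-s)z$, convexity gives $\omega_s\le e^{-\Psi(x-y_s)}$. Hence
$\omega_s\le F_y(x)$ on the interval of $s$ where $|y_s-y|\le1$. This interval
has length at most $\min(1,2/|z|)$, and
$\Psi(z)\omega_s=\partial_s\omega_s$. The integrals over it of $\omega_s$,
$|z|\omega_s$ and $\Psi(z)\omega_s$ are therefore at most $F_y(x)$, $2F_y(x)$
and $F_y(x)$. So all three measures are locally finite, and
\[
\kappa*\mathcal R\le C_1\varrho,\qquad|\kappa*\mathcal J|\le2C_1\varrho.
\]
The same estimate, with derivatives of $\kappa$ in place of $\kappa$, bounds
the derivatives of $\kappa*\mathcal J$.

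For a test function $g$, integrating
$\partial_s[g(y_s)\omega_s]=(z\cdot\nabla g(y_s)+\Psi(z)g(y_s))\omega_s$ gives
\[
\int g\varrho-\int g\dd m=\int\nabla g\cdot\mathrm{d}\mathcal J+\int g\dd\mathcal E.
\]
That is, $\dv\mathcal J=\mathcal E+m-\varrho$.

Set $\xi=\kappa*\mathcal J/(C_1\varrho)$. Each value of $\xi$ is the integral of
$z$ against a measure of mass $\kappa*\mathcal R/(C_1\varrho)\le1$. Jensen's
inequality gives $\Psi(\xi)\le\kappa*\mathcal E/(C_1\varrho)$, and the claim
follows.
\end{proof}

Different values of the ancillary call for different flows. The third lemma lets
us add up their contributions. Let $\kappa_b$ be the probability density
proportional to $\exp(-b\sqrt{1+|y|^2})$, so that
$|\nabla\kappa_b|\le b\kappa_b$.

\begin{lemma}\label{L:energy}
Let $\Psi$ be a profile with $\Psi(z)\ge2b|z|-B$. For nonzero $w\in C_c^+$, put
$\tilde w=\kappa_b*w$, $p=-\nabla\log\tilde w$ and
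$W(x)=\sup_\theta w(\theta)e^{-\Psi(x-\theta)}$. Then
\[
\int\tilde w\,\Psi^*(p)\le(1+3B)\int(W-w).
\]
\end{lemma}

\begin{proof}
We have $|p|\le b$. Let $\zeta(y)$ be the maximiser of $p(y)\cdot z-\Psi(z)$ of
least norm. From
\[
2b|\zeta|-B\le\Psi(\zeta)\le p\cdot\zeta\le b|\zeta|
\]
we get $|\zeta|\le B/b$ and $\Psi(\zeta)\le B$. The field $\eta=\kappa_b*\zeta$
is bounded and smooth, with $|\dv\eta|\le B$ and
$\Psi(\eta)\le\kappa_b*\Psi(\zeta)\le B$. Its surplus
$\tau=\dv\eta-\Psi(\eta)$ therefore lies in $[-2B,B]$, and
\[
\int w\tau\ge\int\tilde w\,(p\cdot\zeta-\Psi(\zeta))=\int\tilde w\,\Psi^*(p).
\]

Apply Lemma~\ref{L:flow} to $\eta$, and define $w_s$ by
$w_s(T_s\theta)=w(\theta)e^{-E_s(\theta)}$. That lemma shows that $w_s\le W$ for
$0\le s\le1$, and that $\beta(s)=\int(w_s-w)$ has derivative $\int w_s\tau$.
With $D=\int(W-w)\ge0$,
\[
\int w\tau-\beta'(s)=\int(W-w_s)\tau-\int(W-w)\tau\le B(D-\beta(s))+2BD.
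\]
Thus $\beta'-B\beta\ge Q$, where $Q=\int w\tau-3BD$. If $Q>0$, then
$\beta(0)=0$ implies $Q\le\beta(1)\le D$. So $Q\le D$ in all cases, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Suppose that $\delta$ dominates WF. For each $a$, apply Lemma~\ref{L:flux} to
$\Psi_a$ and $\delta(\cdot|\cdot,a)$, obtaining a field $\xi_a$. By
\eqref{Eq:uniform}, one constant $C_0$ serves for all $a$, and the construction
is measurable in $a$. So $\xi=\int\xi_a\,\alpha(\mathrm{d}a)$ is bounded and
smooth, and
\[
\dv\xi\ge\int\Psi_a(\xi_a)\,\alpha(\mathrm{d}a)+\kappa*(m_\delta-1)/C_1.
\]
The first term on the right is at least $p\cdot\xi-H(p)$ for every $p$, and
hence at least $\bar\Psi(\xi)$. The second is nonnegative and not identically
zero. So $\bar\Psi$ is transient.

Conversely, let $\xi$ be a field for $\bar\Psi$ with surplus $\sigma>0$.
Integrate Lemma~\ref{L:energy} over $a$, noting that $\tilde w$ and $p$ do not
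depend on $a$. By Fenchel's inequality and \eqref{Eq:parts},
\[
(1+3B)\Bigl(S(w)-\int w\Bigr)\ge\int\tilde wH(p)
\ge\int\tilde w\,(p\cdot\xi-\bar\Psi(\xi))=\int w\,(\kappa_b*\sigma).
\]
Lemma~\ref{L:dual} now gives an estimator with hit measure at least
$1+\kappa_b*\sigma/(1+3B)$.

If there is no ancillary, take instead the estimate $T_1^{-1}(x)$, where $T_s$
is the flow of $\xi$. By \eqref{Eq:density} and Lemma~\ref{L:flow}, its hit
density is at least $\exp\int_0^1\sigma(T_r\theta)\dd r>1$.
\end{proof}

For example, let $\Psi(z)=|z|^q$ with $q>1$, and suppose that $M>q'$, where
$q'=q/(q-1)$. Direct differentiation shows that
\[
\xi(y)=c\,y\,(1+|y|^2)^{-q'/2}
\]
has positive surplus whenever $0<c\le(M-q')^{1/(q-1)}$. At $q=2$ this is
shrinkage of the James-Stein type.

\subsection{The volume test}

For a profile $\Psi$, let $K_t=\{\Psi\le t\}$ and let $V(t)$ be its volume. We
call $\Psi$ \emph{rounded} if there are $q>1$ and $C\ge1$ such that
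\begin{equation}\label{Eq:rounded}
\Psi(\lambda z)\le C\lambda^q\Psi(z)\qquad
\text{for all $z\in K_1$ and $0\le\lambda\le1$}.
\end{equation}
Convexity alone gives this with $q=1$, so the condition only excludes peaks that
are nearly conical in some direction. Also by convexity, it is enough to verify
it for $z$ in some neighbourhood of $0$.

\begin{thm}\label{T:volume}
Let $\Psi$ be a profile on $\R^M$.
\begin{enumerate}
\item If $K_0\ne\{0\}$, then $\Psi$ is transient.
\item If $\liminf_{t\to0}V(t)/t^{M-1}=0$, then $\Psi$ is not transient.
\item If $M\ge2$ and
\begin{equation}\label{Eq:test}
\int_0^1V(t)^{-1/(M-1)}\dd t<\infty,
\end{equation}
then $\Psi$ is transient.
\item If $M\ge2$, $\Psi$ is rounded and \eqref{Eq:test} fails, then $\Psi$ is
not transient.
\end{enumerate}
\end{thm}

The first two parts settle the case $M=1$, and the last two settle all rounded
profiles in higher dimensions. Related integral conditions, also obtained by
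symmetrisation, appear in anisotropic Sobolev inequalities \cite{Cianchi}.

\begin{proof}
\emph{Part 1.} Take a nonzero $v\in K_0$ and a smooth $\chi:\R\to(0,1)$ with
$\chi'>0$. The field $\xi(y)=\chi(v\cdot y)v$ has $\Psi(\xi)=0$ and $\dv\xi>0$.

\emph{Part 2.} For $t>0$, let $\|\cdot\|_t$ be the gauge of $K_t$, which need
not be symmetric. By subadditivity of the gauge and convexity of $\Psi$, for
almost every $y$ and all $z$,
\begin{equation}\label{Eq:gauge}
z\cdot\nabla\|y\|_t\le\|z\|_t,\qquad t\|z\|_t\le t+\Psi(z).
\end{equation}
Suppose that $\xi$ has surplus $\sigma\ge0$, and put $w(y)=\exp(-t\|y\|_t)$ in
\eqref{Eq:parts}. By \eqref{Eq:gauge}, $w\ge e^{-t-\Psi}$ and
\[
e^{-t}\int e^{-\Psi}\sigma\le\int w\sigma\le t\int w=M!\,t^{1-M}V(t).
\]
Letting $t\to0$ along a suitable sequence gives $\sigma=0$.

\emph{Part 3.} For $v>0$, let $t(v)$ be the least $t\ge0$ with
$V(t)\ge v^{1-M}$. Then $t(v)>t$ exactly when $v<V(t)^{-1/(M-1)}$. So
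$t(v)\le1$ for large $v$, and by \eqref{Eq:test} it is integrable at infinity.
Choose $v_0>0$ with $\int_{v_0}^\infty(e^{t(v)}-1)\dd v\le1/2$.

Take a nonzero $w\in C_c^+$ and define $W$ as in Lemma~\ref{L:energy}. Let
$w^\#$ and $W^\#$ be their right-continuous decreasing rearrangements on
$(0,\infty)$. If $0<\lambda<w^\#(v)$, the set $\{w>\lambda\}$ has volume greater
than $v$, and
\[
\{W>\lambda e^{-t(v)}\}\supseteq\{w>\lambda\}+K_{t(v)}.
\]
By the Brunn-Minkowski inequality, the right-hand side has volume greater than
$(v^{1/M}+v^{(1-M)/M})^M\ge v+1$. Therefore
\[
W^\#(v+s)\ge e^{-t(v)}w^\#(v)\qquad\text{for }0\le s\le1.
\]
For $v\ge v_0$, take $s(v)=\frac12+\int_{v_0}^v(e^{t(r)}-1)\dd r\le1$. The map
$v\mapsto v+s(v)$ has derivative $e^{t(v)}$ almost everywhere, so
\[
\int_{v_0+1/2}^\infty W^\#=\int_{v_0}^\infty W^\#(v+s(v))\,e^{t(v)}\dd v
\ge\int_{v_0}^\infty w^\#.
\]
On $(0,v_0)$ we have $W^\#\ge w^\#$. This leaves the interval $(v_0,v_0+1/2)$
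unused. On it, $W^\#\ge e^{-t_*}\max w$, where $t_*$ is any number with
$V(t_*)>v_0+1/2$. Altogether,
\[
\int W\ge\int w+\tfrac12e^{-t_*}\max w.
\]
In the problem with profile $\Psi$ and no ancillary, $\int W=S(w)$. So
Lemma~\ref{L:dual} applies to Lebesgue measure plus any measure of mass
$e^{-t_*}/2$. Hence WF is inadmissible in that problem, and $\Psi$ is transient
by Theorem~\ref{T:main}.

\emph{Part 4.} Suppose that $\Psi$ is transient. We may choose $\xi$ with values
in $K_1$ and with surplus $\sigma>0$. Let $h:\R^M\to[0,1]$ be Lipschitz, of
compact support, and equal to $1$ on the unit ball. Put $q'=q/(q-1)$ and
$\zeta=h^{q'-1}\xi$. By \eqref{Eq:rounded}, $\Psi(\zeta)\le Ch^{q'}\Psi(\xi)$,
so \eqref{Eq:parts} with $w=h^{q'}$ gives
\begin{equation}\label{Eq:cutoff}
0<\int_{|y|\le1}\sigma\le\int\bigl(-q'\,\nabla h\cdot\zeta-\Psi(\zeta)/C\bigr).
\end{equation}
We will make the right-hand side arbitrarily small.

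Let $t_j=2^{-j}$. For $0\le i\le j$, \eqref{Eq:rounded} gives
$(t_j/(Ct_i))^{1/q}K_{t_i}\subseteq K_{t_j}$, that is,
\begin{equation}\label{Eq:geometric}
t_j\|z\|_{t_j}\le C^{1/q}\,2^{-(j-i)/q'}\,t_i\|z\|_{t_i}.
\end{equation}
Together with \eqref{Eq:gauge}, this yields a constant $C'$ such that for all
$i$ and $z$,
\begin{equation}\label{Eq:sum}
\sum_{j\ge i}t_j\|z\|_{t_j}\le C'(t_i+\Psi(z)).
\end{equation}
Put $\epsilon=1/(q'CC')$.

Let $e_j=t_jV(t_j)^{-1/(M-1)}$. As \eqref{Eq:test} fails, $\sum_je_j=\infty$,
and this remains so after discarding the indices with $e_j<j^{-2}$. Fix
$\lambda\in(0,1)$ and let $d_j=\min(\lambda e_j,1)$. For any $n$, there is a
finite set $J$ of retained indices, all at least $n$, with
$1\le\sum_{j\in J}d_j\le2$. Define
\[
h(y)=\min\Bigl\{1,\ \sum_{j\in J}\bigl(2d_j-\epsilon t_j\|y\|_{t_j}\bigr)_+\Bigr\}.
\]
On the unit ball, $t_j\|y\|_{t_j}$ decays geometrically in $j$ by
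\eqref{Eq:geometric}, whereas $d_j\ge\lambda j^{-2}$. So for large $n$, the
$j$'th term is at least $d_j$ there, and $h=1$ there.

At a point where $h>0$, let $i$ be the least index whose term is positive. By
\eqref{Eq:gauge} and \eqref{Eq:sum}, almost everywhere
$-q'\nabla h\cdot\zeta\le(t_i+\Psi(\zeta))/C$, so the integrand in
\eqref{Eq:cutoff} is at most $t_i$. Where $h=0$, the integrand vanishes. The
$j$'th term is supported on $(2d_j/(\epsilon t_j))K_{t_j}$, so the integral is
at most
\[
\sum_{j\in J}t_j\Bigl(\frac{2d_j}{\epsilon t_j}\Bigr)^MV(t_j)
=\Bigl(\frac2\epsilon\Bigr)^M\sum_{j\in J}d_j\Bigl(\frac{d_j}{e_j}\Bigr)^{M-1}
\le2\Bigl(\frac2\epsilon\Bigr)^M\lambda^{M-1}.
\]
For small $\lambda$, this contradicts \eqref{Eq:cutoff}.
\end{proof}

\subsection{Critical dimensions and necessity}

\subsubsection{A single observation}

\begin{cor}\label{C:one}
Let $\Psi(z)=\sum_{i=1}^M|z_i|^{q_i}$, with all $q_i\ge1$. Then WF is
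inadmissible if and only if \eqref{Eq:intro} holds.
\end{cor}

\begin{proof}
For $M=1$, \eqref{Eq:intro} fails and Part 2 of Theorem~\ref{T:volume} applies.
If $M\ge2$ and all $q_i>1$, then $\Psi$ is rounded and $V(t)$ is proportional to
$t^{\sum_i1/q_i}$. So \eqref{Eq:test} says $\sum_i1/q_i<M-1$, which is
\eqref{Eq:intro}.

It remains to show that a coordinate with $q_i=1$ can be deleted. Write
$\Psi(z)=|z_1|+\Psi'(z')$. If $\xi'$ is a field with positive surplus for
$\Psi'$, then $(0,\xi'(y'))$ is one for $\Psi$. Conversely, let
$(\xi_1,\xi_\perp)$ be one for $\Psi$, with bounded derivatives. Average its
inequality over $y_1$ against $\frac12e^{-|y_1|}$. Integration by parts bounds
the average of $\partial_1\xi_1$ by that of $|\xi_1|$. By Jensen's inequality,
the average of $\xi_\perp$ therefore has positive surplus for $\Psi'$.
\end{proof}

With a common exponent $q>1$, WF is inadmissible exactly when $M>q/(q-1)$, and
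with $q=1$ it is always admissible. A flat-topped density makes it inadmissible
already at $M=1$. So, for independent and identically distributed errors, the
first inadmissible dimension takes every value in $\{1,2,\ldots,\infty\}$.

This does not conflict with the results for fixed losses. A fixed $k$ smooths
the peak of the error density, and neither admissibility nor inadmissibility
need survive the limit in $k$.

\subsubsection{Repeated observations}

\begin{cor}\label{C:sample}
Take $n$ independent observations with the errors of Corollary~\ref{C:one},
where all $q_i\ge2$. Then WF is inadmissible if and only if either $M\ge3$, or
$M=2$ and $\max_iq_i>n+1$.
\end{cor}

\begin{proof}
The case $n=1$ is Corollary~\ref{C:one}. Let $n\ge2$, and consider first one
coordinate, with exponent $q$ and data $x_1,\ldots,x_n$. Let $x$ be the maximum
likelihood estimate and $a=(x_l-x_n)_{l<n}$. The passage to $(x,a)$ preserves
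Lebesgue measure. The residuals $r_l=x_l-x$ depend only on $a$, and
$|r|\asymp|a|$ because $x$ lies within the range of the data. We have
\[
\alpha(\mathrm{d}a)\propto e^{-\sum_l|r_l|^q}\dd a,\qquad
\Psi_a(z)=\sum_l\bigl(|r_l+z|^q-|r_l|^q\bigr).
\]
The terms linear in $z$ cancel by the likelihood equation. Taylor's formula then
gives, uniformly in all variables,
\[
\Psi_a(z)\asymp|z|^q+|a|^{q-2}z^2,\qquad
\Psi_a^*(p)\asymp\min\bigl\{|p|^{q/(q-1)},\,|a|^{2-q}p^2\bigr\}.
\]
In particular, \eqref{Eq:uniform} holds. The two terms of the minimum agree at
$|a|=|p|^{1/(q-1)}$, so for small $p$,
\[
H(p)\asymp|p|^{(q+n-1)/(q-1)}+p^2\int_{|p|^{1/(q-1)}}^1s^{n-q}\dd s.
\]
Taking conjugates, for small $z$,
\[
\bar\Psi(z)\asymp
\begin{cases}
z^2&\text{if }q<n+1,\\
z^2/\log(1/|z|)&\text{if }q=n+1,\\
|z|^{(q+n-1)/n}&\text{if }q>n+1.
\end{cases}
\]

With $M$ coordinates, the effective profile is the sum of those of the
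coordinates, and so is rounded. Its $V(t)$ is comparable to a product of factors
$\sqrt t$, $\sqrt{t\log(1/t)}$ or $t^{n/(q_i+n-1)}$, according to the three
cases, where the last exponent is below $1/2$. Hence \eqref{Eq:test} holds if
$M\ge3$, and also if $M=2$ and the third case occurs. If $M=2$ and it does not
occur, then $V(t)=O(t\log(1/t))$ and \eqref{Eq:test} fails. For $M=1$, Part 2
of Theorem~\ref{T:volume} applies.
\end{proof}

Any even integer $q>n+1$ thus gives a real-analytic, strictly log-concave model
in which WF is inadmissible in the plane.

\subsubsection{The sample median}

Now take $n$ observations with all $q_i=1$, so that WF is the coordinatewise
median.

If $n$ is odd, then $\Psi_a(z)\ge\sum_i|z_i|$ for every $a$. Hence
\eqref{Eq:uniform} holds, $\bar\Psi$ obeys the same lower bound, and
$V(t)=O(t^M)$. By Part 2 of Theorem~\ref{T:volume}, the median is admissible in
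every dimension.

If $n$ is even, define the median by midpoints. Consider the ancillary event, of
positive probability, that the two middle observations in the first coordinate
are more than $2$ apart. On it, $\Psi_a$ vanishes at the first unit vector. Use
the flow of the field from Part 1 on this event, as in Lemma~\ref{L:flow}, and
keep the median otherwise. This dominates the median in every dimension.

\subsubsection{Necessity of roundedness}

Part 4 of Theorem~\ref{T:volume} is false without \eqref{Eq:rounded}. The planar
profile $(|z_1|-1)_++|z_2|$ has $V(t)\asymp t$ near $0$, so it fails
\eqref{Eq:test}, but it is transient by Part 1. The profile $|z|^2$ has the same
order of volume and is not transient. For profiles that are not rounded,
Theorem~\ref{T:main} remains exact, but the order of $V$ does not always decide
the matter.

\section{Gaussian estimation under other priors}\label{S:prior}

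For Gaussian errors and the flat prior, risk-averse admissibility has the same
threshold as admissibility under quadratic loss. We finish by showing that this
agreement extends to other priors, even though WF then differs in general from
the posterior mean.

Let $\phi$ be the standard normal density on $\R^M$. Call a positive weight
$\varrho$ \emph{recurrent} if, for every ball, the infimum of
$\int\varrho|\nabla h|^2$ over smooth, compactly supported $h$ with $h\ge1$ on
the ball is zero. Comparable weights are recurrent together. We use the standard
fact that a smooth weight that is not recurrent has a positive Green function
\cite{Grigoryan}. The Green potential of a bump function is then a smooth $g>0$
such that $\dv(\varrho\nabla g)$ is nonpositive and not identically zero.

\begin{thm}\label{T:prior}
Let $f(x|\theta)=\phi(x-\theta)$. Let $\pi$ be a positive $C^3$ prior, possibly
improper, with $\nabla\log\pi$ bounded. Suppose that the Hessian of
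$u(\theta)=|\theta|^2/2-\log\pi(\theta)$ has all its eigenvalues in a fixed
interval $[2b_1,2b_2]\subset(0,\infty)$. Then WF is admissible if and only if
$\pi$ is recurrent.
\end{thm}

\begin{proof}
The WF estimate $y$ solves $\nabla u(y)=x$. As $\nabla u$ is a diffeomorphism,
we may regard $y$ as the observation. We have
\[
\pi(\theta)\phi(x-\theta)=\pi(y)\phi(x-y)e^{-\Delta(\theta,y)},
\]
where $\Delta(\theta,y)=u(\theta)-u(y)-\nabla u(y)\cdot(\theta-y)$ lies between
$b_1|y-\theta|^2$ and $b_2|y-\theta|^2$. For any estimator, it follows that
\begin{equation}\label{Eq:weighted}
\pi(\theta)\,m_\delta(\mathrm{d}\theta)
=\int\varrho(y)e^{-\Delta(\theta,y)}\delta(\mathrm{d}\theta|y)\dd y,
\end{equation}
where $\varrho=\pi\,\phi(\nabla\log\pi)\det\nabla^2u$ is a $C^1$ weight. For WF
itself, \eqref{Eq:weighted} equals $\varrho$. Put $\tilde\pi=\pi*\phi$. Because
$\log\pi$ is Lipschitz, $\varrho\asymp\pi\asymp\tilde\pi$, and each of these
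varies by a bounded factor on unit balls.

Suppose that $\delta$ dominates WF. Lemma~\ref{L:flux} applies with
$\Psi(z)=b_1|z|^2$, and its measure $m$ is at least \eqref{Eq:weighted}. We
obtain a field for which $\sigma=\dv(\varrho\xi)/\varrho-b_1|\xi|^2$ is
nonnegative and not identically zero. For smooth $h$ of compact support,
\[
\int h^2\varrho\sigma=\int\varrho\bigl(-2h\nabla h\cdot\xi-b_1h^2|\xi|^2\bigr)
\le\frac1{b_1}\int\varrho|\nabla h|^2.
\]
So $\varrho$ is not recurrent, and neither is $\pi$.

Conversely, suppose that $\pi$ is not recurrent. Let $g$ be a Green potential
for $\tilde\pi$, and put $j_0=-\tilde\pi\nabla\log g$. Then
$\dv j_0\ge|j_0|^2/\tilde\pi$, with strict inequality somewhere. Testing against
$h^2$ and applying the Cauchy-Schwarz inequality gives
\[
\int h^2|j_0|^2/\tilde\pi\le4\int\tilde\pi|\nabla h|^2.
\]
Taking for $h$ the translates of a fixed cut-off shows that $j=\kappa*j_0$ has
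$|j|/\varrho$ bounded. By Cauchy-Schwarz again, for some $c_0>0$,
\[
\dv j\ge\kappa*(|j_0|^2/\tilde\pi)\ge|j|^2/(\kappa*\tilde\pi)
\ge c_0|j|^2/\varrho,
\]
with strict inequality somewhere. The bounded $C^1$ field
$\xi=c_0j/(b_2\varrho)$ therefore satisfies
$\dv(\varrho\xi)\ge b_2\varrho|\xi|^2$, strictly somewhere. Apply
Lemma~\ref{L:flow} with $\Psi(z)=b_2|z|^2$. For the estimate $T_1^{-1}(y)$, the
density of \eqref{Eq:weighted} is at least $\varrho$, and exceeds it on a
nonempty open set. So WF is dominated.
\end{proof}

Brown \cite{Brown71} proved that when $\nabla\log(\pi*\phi)$ is bounded, the
posterior mean is admissible under quadratic loss exactly when $\pi*\phi$ is
recurrent. For the priors of Theorem~\ref{T:prior}, therefore, WF is admissible
in the risk-averse sense if and only if the posterior mean is admissible in the
classical one. Corollary~\ref{C:one} shows that the two theories can disagree
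once the peak of the likelihood is no longer quadratic.

\end{document}
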